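# Nearly Equivalent Observable Operator Models and Their Exact Repair

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two minimal-dimension *observable operator models* (OOMs) generate the same process exactly when a linear change of coordinates carries one into the other. This article proves a stable form of that theorem which needs neither minimality nor a condition number. Fix the alphabet, the dimension $m$ and a bound on the entries. Suppose that two OOMs agree to within $\varepsilon$ on words of length at most $2m-1$. How far must their entries be moved to make them exactly equivalent? If the new models may give negative values to words, then $O(\varepsilon^{1/m^2})$ suffices, and no exponent above $1/(\lfloor m^2/4\rfloor+m)$ is valid. The same two bounds hold within edge-emitting hidden Markov models whose stationary probabilities are bounded below. If the new models must be OOMs, the answer is of tower type. A small change $\delta$ suffices once $1/\varepsilon$ exceeds a tower of $m$ exponentials over $\delta^{-7}$. For even $m\ge4$, three letters and a suitable bound on the entries, a tower of $m/2-1$ exponentials over $c/\delta$ does not suffice.

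**Zusammenfassung:** Wir untersuchen bei festem Alphabet, fester Dimension $m$ und beschränkten Einträgen, wie stark zwei fast äquivalente OOMs verändert werden müssen, damit sie äquivalent werden. Sind negative Wortgewichte erlaubt, so gilt eine Hölder-Abschätzung, deren bester Exponent die Größenordnung $1/m^2$ hat. Sind sie verboten, so wird die nötige Genauigkeit im schlechtesten Fall durch einen Exponentialturm beschrieben, dessen Höhe linear in $m$ wächst.

## 1 Introduction

This article studies the stability of the equivalence theorem for observable operator models. An OOM $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$ computes the probability of a word by applying the operators of its letters to $w_0$ and adding up the components of the result. Jaeger [10, Proposition 16] showed that two OOMs of minimal dimension generate the same process iff a sum-preserving isomorphism carries one into the other. Related theorems exist for rational series [1] and for hidden Markov models (HMMs) [2, 6, 9]. It is enough to compare words of length up to $2m-1$ [13].

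These theorems assume exact equality of probabilities. For approximate equality, the closest results are the perturbation bounds of Hsu, Kakade and Zhang [8] and of Fanizza et al. [4]. They involve the inverse of a smallest singular value, and so they deteriorate near models of lower dimension. A recent result for unifilar models [15] uses separation and synchronization assumptions. Uniform bounds are known for mixtures of $m$ distributions from a regular one-parameter family, where Heinrich and Kahn [7] found the Hölder exponent $1/(2m-1)$. I know of no earlier determination of the uniform rates for OOMs.

A small example shows what can be expected. Let $\Sigma=\{a,b\}$ and $0<s<1$, and consider two OOMs with

$$w_0=\tilde w_0=\begin{pmatrix}1-s\\ s\end{pmatrix},\qquad \tau_a=\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix},\qquad \tilde\tau_a=\begin{pmatrix}1/2&0\\0&3/4\end{pmatrix},$$

and $\tau_b=I-\tau_a$, $\tilde\tau_b=I-\tilde\tau_a$. Both are minimal, and their probabilities differ by at most $s$. No small change makes them isomorphic, since the spectra of $\tau_a$ and $\tilde\tau_a$ are far apart. However, moving both starting vectors to $(1,0)$ makes them equivalent, and the parts which then remain in use are isomorphic. We call a change of both models which makes them equivalent, and keeps their dimensions, a *repair*.

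For a fixed alphabet, fixed dimension $m$ and bounded entries, we find two different behaviours.

1. If the repaired models need only satisfy the linear conditions on an OOM, then a discrepancy $\varepsilon$ can be repaired by a change of size $O(\varepsilon^{1/m^2})$ (section 3). The exponent is optimal up to a factor of 4, already for strictly positive edge-emitting HMMs with two letters (section 6). In particular, the exponent $1/(2m-1)$ fails for $m\ge4$.
2. If the repaired models must also give non-negative values to all words, then a change which is a negative power of the $m$-fold iterated logarithm of $1/\varepsilon$ suffices (section 4). For even $m\ge 4$ and three letters, there are examples which need $m/2-1$ iterations of the logarithm (section 5).

The case $\varepsilon=0$ of the first result gives back the equivalence theorem.

## 2 From equivalence to near equivalence

We begin with notation. The alphabet $\Sigma$ is finite, and $\emptyset$ is the empty word. We write $\sigma(x)$ for the *internal sum* of a vector, i.e. the sum of its components, and we put $\tau_{a_1\ldots a_n}=\tau_{a_n}\cdots\tau_{a_1}$.

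**Definition 1** *A* signed OOM *is a triple $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$ such that $\mu=\sum_a\tau_a$ satisfies*

$$\sigma\mu=\sigma,\qquad \mu w_0=w_0,\qquad \sigma(w_0)=1.\tag{1}$$

*Its* word function *is $P[u]=\sigma(\tau_uw_0)$. It is an* OOM *if $P[u]\ge0$ for all words $u$. Two signed OOMs are* equivalent *if their word functions coincide.*

By (1), $\sum_aP[au]=\sum_aP[ua]=P[u]$. For an OOM this gives

$$0\le P[xuy]\le P[u]\le1\qquad\text{for all words }x,u,y,\tag{2}$$

so our OOMs are those of [10]. Throughout, $\mathcal B=(\mathbb R^{\tilde m},(\tilde\tau_a)_{a\in\Sigma},\tilde w_0)$ is a second model, with word function $\tilde P$.

**Definition 2** *A* link *between $\mathcal A$ and $\mathcal B$ is a subspace of $\mathbb R^m\oplus\mathbb R^{\tilde m}$ which contains $(w_0,\tilde w_0)$, is invariant under all $\tau_a\oplus\tilde\tau_a$, and consists of pairs $(x,\tilde x)$ with $\sigma(x)=\sigma(\tilde x)$.*

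In these terms the known theory [1, 9, 10] reads as follows.

**Proposition 1** *Two signed OOMs are equivalent iff they have a link. A link determines invariant subspaces $U\subseteq W\subseteq\mathbb R^m$ and $\tilde U\subseteq\tilde W\subseteq\mathbb R^{\tilde m}$, and an isomorphism $\varrho:W/U\to\tilde W/\tilde U$ which preserves internal sums and transports the starting vector and the operators. If both models have minimal dimension, then $\varrho$ is an isomorphism of the full state spaces.*

*Proof.* A link contains all pairs $(\tau_uw_0,\tilde\tau_u\tilde w_0)$, so it forces $P=\tilde P$. Conversely, if $P=\tilde P$, these pairs span a link. Let $W,\tilde W$ be the projections of a link on the two summands, and let $U,\tilde U$ be its intersections with them. Modulo $U\oplus\tilde U$, the link is the graph of the required $\varrho$. In a basis of vectors of internal sum 1, the space $W/U$ carries a signed OOM with word function $P$. Hence minimality forces $W=\mathbb R^m$ and $U=0$, and likewise for $\mathcal B$. □

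We give the state spaces the $\ell^1$ norm and use the corresponding operator norm.

**Definition 3** *A model is* bounded by *$M\ge1$ if $w_0$ and all $\tau_a$ have norm at most $M$. For two models on the same space, let $d(\mathcal A,\mathcal A')$ be the largest of the numbers $\|w_0-w_0'\|$ and $\|\tau_a-\tau'_a\|$. Put*

$$\varepsilon(\mathcal A,\mathcal B)=\max_{|u|\le m+\tilde m-1}\big|P[u]-\tilde P[u]\big|.$$

*A* signed $\delta$-repair *of $(\mathcal A,\mathcal B)$ is a pair $(\mathcal A',\mathcal B')$ of signed OOMs which have a link and satisfy $d(\mathcal A,\mathcal A')\le\delta$ and $d(\mathcal B,\mathcal B')\le\delta$. It is a* $\delta$-repair *if $\mathcal A'$ and $\mathcal B'$ are OOMs.*

The letters $c,C$ denote positive constants which may change from line to line. They, and the constants implied in $O(\cdot)$, depend only on $m,\tilde m,|\Sigma|$ and $M$.

We use two standard tools.

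* *Minimal realizations* [1, 11]. In a linear realization of a word function of minimal dimension $k$, the vectors $\tau_xw_0$ with $|x|<k$ span the state space, and the functionals $\sigma\tau_y$ with $|y|<k$ span its dual. Two minimal realizations $\beta T^n\alpha=\tilde\beta\tilde T^n\tilde\alpha$ of a sequence of matrices are related by an invertible $\varrho$ with $\tilde\alpha=\varrho\alpha$, $\tilde T\varrho=\varrho T$ and $\beta=\tilde\beta\varrho$.
* *The Łojasiewicz inequality* [3, Corollary 2.6.7]. Let $f\ge0$ be a continuous semialgebraic function on a compact semialgebraic set, with non-empty zero set $Z$. Then $\operatorname{dist}(\cdot,Z)\le Cf^c$, with positive constants depending on $f$.

## 3 On the repair of signed OOMs

This section proves the following stable form of the equivalence theorem.

**Proposition 2** *Let $\mathcal A,\mathcal B$ be signed OOMs of dimensions $m,\tilde m$, bounded by $M$. Then they have a signed $\delta$-repair with*

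$$\delta\le C\,\varepsilon(\mathcal A,\mathcal B)^{1/(m\tilde m)},$$

*which leaves the starting vectors unchanged.*

The idea is to find a subspace which is almost a link, and then to make it an exact one. The difficulty is that each model must be changed within its own state space. We prepare the two steps with two auxiliary propositions.

Let $V,\tilde V$ be Euclidean spaces of dimensions $p,q$, and let $n=p+q$. On the orthogonal sum $V\oplus\tilde V$, let vectors $x_a$, functionals $\ell_a$ and block diagonal operators $S_a=T_a\oplus\tilde T_a$ be given, all of norm at most $C$. The *defect* of a subspace $R$ with orthogonal projection $\Pi$ is

$$\operatorname{def}(R)=\max_a\ \max\big\{\|(I-\Pi)x_a\|,\ \|(I-\Pi)S_a\Pi\|,\ \|\ell_a\Pi\|\big\}.$$

The first step is a version of the staircase construction of control theory [12].

**Proposition 3** *Let $\theta_0,\ldots,\theta_n\in(0,1]$. Suppose that $|\ell_bS_ux_a|\le e$ for all $a,b\in\Sigma$ and $|u|<n$, where $e\le c\,\theta_0\cdots\theta_n$ and $c$ is sufficiently small. Then for some $i$ there is a subspace of dimension $i$ and defect at most $\theta_i$.*

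*Proof.* Start with $R_0=0$. Given $R_i$, look for a vector $v$ with $\operatorname{dist}(v,R_i)>\theta_i$ which is either some $x_a$, or some $S_ay$ with $y\in R_i$ and $\|y\|=1$. If there is one, put $R_{i+1}=R_i+\mathbb Rv$. Otherwise stop. The construction stops at some $i\le n$.

Let $e_i$ be the maximum of $e$ and of the norms of the restrictions $\ell_bS_u|_{R_i}$ with $|u|\le n-i$. The chosen vector has $\|v\|\le C$, and $|\ell_bS_uv|\le e_i$ for $|u|\le n-i-1$. A unit vector of $R_{i+1}$ has the form $y'+sv$ with $y'\in R_i$, $|s|\le1/\theta_i$ and $\|y'\|\le C/\theta_i$. Hence $e_{i+1}\le Ce_i/\theta_i$.

At the final index we get $e_i\le C^ie/(\theta_0\cdots\theta_{i-1})\le\theta_i$. This bounds the third term of the defect. The stopping rule bounds the other two. □

**Proposition 4** *Let $0<\delta<1$, $\dim R=i$ and $j=\min\{i,n-i,p,q\}$. Suppose that $\operatorname{def}(R)\le\delta^{j+1}$. Then the $x_a,\ell_a,T_a,\tilde T_a$ can be changed by at most $C\delta$ so that some subspace has defect zero. If $\sum_ax_a=0$ and $\sum_a\ell_a=0$, these equations are preserved.*

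*Proof.* We use the principal angles between $R$ and $V$. The orthogonal complement of $(R\cap V)\oplus(R\cap\tilde V)$ in $R$ is the graph of an invertible map between subspaces of $V$ and $\tilde V$. Its singular value decomposition gives orthonormal bases of $V$ and $\tilde V$ with the following property. Some basis vectors form disjoint pairs $e_k\in V$, $\tilde e_k\in\tilde V$ such that

$$c_ke_k+s_k\tilde e_k\in R,\qquad -s_ke_k+c_k\tilde e_k\in R^\perp,\qquad c_k,s_k>0,\quad c_k^2+s_k^2=1.$$

Every other basis vector lies in $R$ or in $R^\perp$. There are at most $j$ pairs.

One of the $j+1$ intervals $(\delta^{l+1},\delta^l]$, $0\le l\le j$, therefore contains none of the numbers $\min\{c_k,s_k\}$. Fix this $l$. Whenever $\min\{c_k,s_k\}\le\delta^{l+1}$, replace the basis vector $c_ke_k+s_k\tilde e_k$ of $R$ by the nearer of $e_k,\tilde e_k$, and dissolve the pair. The resulting subspace $R'$ has $\|\Pi'-\Pi\|\le\delta^{l+1}$. Thus

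$$\operatorname{def}(R')\le C\delta^{l+1},\qquad\text{and}\qquad c_k,s_k>\delta^l\ \text{ for all remaining pairs.}$$

Replace $x_a$ by $\Pi'x_a$ and $\ell_a$ by $\ell_a(I-\Pi')$. These changes are at most $C\delta$, and they preserve zero sums.

It remains to annul the numbers $\langle y,S_ax\rangle$, where $x$ runs through our basis of $R'$ and $y$ through our basis of $R'^\perp$. Each has absolute value at most $C\delta^{l+1}$. There are three cases.

* If $x$ and $y$ come from pairs $k$ and $k'$, the number is
$$-s_{k'}c_k\langle e_{k'},T_ae_k\rangle+c_{k'}s_k\langle\tilde e_{k'},\tilde T_a\tilde e_k\rangle .$$
The product of the two coefficients has absolute value $(c_ks_k)(c_{k'}s_{k'})\ge\delta^{2l}/2$. So one of them has absolute value at least $\delta^l/\sqrt2$.
* If exactly one of $x,y$ comes from a pair, the number is a single entry of $T_a$ or $\tilde T_a$, times a coefficient of absolute value above $\delta^l$.
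* If neither does, the number is a single entry, or it vanishes because $S_a$ is block diagonal.

In each case a change of at most $C\delta$ in one entry annuls the number. Each basis vector of $V$ or $\tilde V$ occurs in at most one $x$ and at most one $y$. Hence different pairs $(x,y)$ involve different entries, and all changes can be made together. □

*Proof of proposition 2.* Write $\varepsilon=\varepsilon(\mathcal A,\mathcal B)$. Decompose $\mathbb R^m=\mathbb Rw_0\oplus V$ with $V=\ker\sigma$, and give $V$ the Euclidean norm. In this decomposition,

$$\tau_a=\begin{pmatrix}P[a]&\beta_a\\ \alpha_a&T_a\end{pmatrix},$$

with blocks of norm at most $C$. The conditions (1) say that $\sum P[a]=1$, $\sum\alpha_a=0$ and $\sum\beta_a=0$.

Define the first-return weights $F(a)=P[a]$ and $F(aub)=\beta_bT_u\alpha_a$. Block multiplication gives

$$P[u]=\sum F(u_1)\cdots F(u_r),$$

where the sum runs over the factorizations $u=u_1\ldots u_r$ into non-empty words. By induction, $F(u)$ is a fixed polynomial in the values of $P$ on the factors of $u$.

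Do the same for $\mathcal B$, and put $x_a=(\alpha_a,\tilde\alpha_a)$, $\ell_a=(\beta_a,-\tilde\beta_a)$ and $S_a=T_a\oplus\tilde T_a$. Here $p=m-1$ and $q=\tilde m-1$. Since $n+1=m+\tilde m-1$, we have

$$|\ell_bS_ux_a|=|F(aub)-\tilde F(aub)|\le C\varepsilon\qquad(|u|<n).$$

If $R$ has defect zero and $P[a]=\tilde P[a]$ for all $a$, then $\mathbb R(w_0,\tilde w_0)\oplus R$ is a link. For $\varepsilon=0$, take for $R$ the span of all $S_ux_a$. It is already spanned by those with $|u|<n$, so it has defect zero.

Now let $\varepsilon>0$. Put $\delta=(C_1\varepsilon)^{1/(m\tilde m)}$ with a large constant $C_1$. If $\delta\ge1$, replace the operators by $w_0\sigma/|\Sigma|$ and $\tilde w_0\sigma/|\Sigma|$, respectively. This is a repair of size at most $2M$.

If $\delta<1$, put $j_i=\min\{i,n-i,p,q\}$ and $\theta_i=\delta^{j_i+1}$. The number $j_i$ counts the integer points $(s,t)\in[1,p]\times[1,q]$ with $s+t-1=i$. Therefore

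$$\sum_{i=0}^n(j_i+1)=pq+p+q+1=m\tilde m,$$

and $\theta_0\cdots\theta_n=C_1\varepsilon$. Apply proposition 3 and then proposition 4. Finally replace the corner entry $\tilde P[a]$ by $P[a]$, which is a change of at most $\varepsilon\le\delta$. The new models satisfy (1) and have a link. □

## 4 On the repair of OOMs

The models just constructed may give negative values to some words. Excluding this amounts to infinitely many inequalities. We now show that they can all be met. Write $\exp_h$ for the $h$-fold iterate of the exponential function.

**Proposition 5** *There is $\delta_0>0$, depending only on $m,\tilde m,|\Sigma|,M$, with the following property. Let $0<\delta\le\delta_0$, and let $\mathcal A,\mathcal B$ be OOMs of dimensions $m,\tilde m$, bounded by $M$. If*

$$\varepsilon(\mathcal A,\mathcal B)\le\frac1{\exp_m(\delta^{-7})},$$

*then $(\mathcal A,\mathcal B)$ has a $\delta$-repair.*

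We will restore positivity by occasionally restarting the model, a device familiar from Doeblin's treatment of Markov chains.

**Definition 4** *For $0<\eta\le1$, the* $\eta$-reset *of a signed OOM has the same starting vector and the operators $(1-\eta)\tau_a+\eta\,w_0\sigma/|\Sigma|$.*

The reset again satisfies (1). Let $g$ be the word function of the original model, let $\eta<1$, and put $\nu=\eta/((1-\eta)|\Sigma|)$. Fix letters $a_1,a_2,\ldots$, and write $g(j,n]$ for $g(a_{j+1}\ldots a_n)$. Let $(1-\eta)^nZ_n$ be the value which the reset model gives to $a_1\ldots a_n$. Expanding the product of operators according to the last occurrence of $w_0\sigma$, we get

$$Z_n=\sum_{j=0}^nz_j\,g(j,n],\qquad z_0=1,\quad z_j=\nu Z_{j-1}.\tag{3}$$

In particular, resets of equivalent models are equivalent. The next proposition says when a reset turns approximate positivity on short words into positivity on all words.

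**Proposition 6** *Let $K\ge1$ and $0<\nu\le1$, and let $N\ge16K^3/\nu$ be an integer. Let*

$$0\le\xi\le\big(4K(N+1)(4K/\nu)^N\big)^{-1}.\tag{4}$$

*Suppose that a function $G$ on words satisfies $|g(u)|\le G(u)$ and $G(uv)\le G(u)G(v)$ for all $u,v$. Suppose also that*

$$G(a)\le K\quad(a\in\Sigma),\qquad G(u)\le K(g(u)+\xi)\quad(|u|\le N).$$

*Then the $\eta$-reset is an OOM.*

*Proof.* Put $Y_n=\sum_{j=0}^nz_jG(j,n]$. We show by induction that $0<Y_n\le4KZ_n$. Assume this for all indices below $n$. Then $z_0,\ldots,z_n$ are positive. Since $G(\emptyset)\ge1$,

$$z_{i+1}=\nu Z_i\ge\frac{\nu}{4K}Y_i\ge\frac{\nu}{4K}z_i\qquad(i<n).\tag{5}$$

Split $Y_n=Y'+Y''$, where $Y'$ contains the terms with $j\ge n-N$. Note that $Y'\ge z_n>0$.

If $n\le N$, then $Y''=0$. Otherwise, for each $i$ with $n-N\le i\le n$, submultiplicativity gives

$$Y''\le Y_{i-1}\,G(a_i)\,G(i,n]\le\frac{4K^2}{\nu}\,z_i\,G(i,n].$$

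Averaging over these $N+1$ indices, we find $Y''\le Y'/(4K)$. By (4) and (5), we also have

$$\xi\sum_{j\ge n-N}z_j\le\xi(N+1)(4K/\nu)^Nz_n\le\frac{Y'}{4K}.$$

In (3), use $g\ge G/K-\xi$ for the terms with $j\ge n-N$, and $g\ge-G$ for the others. This yields

$$Z_n\ge\frac{Y'}K-\frac{Y'}{4K}-\frac{Y'}{4K}=\frac{Y'}{2K}\ge\frac{Y_n}{4K}.\qquad\square$$

*Proof of proposition 5.* We look for an exponentially large gap among the singular values of a Hankel matrix, by the kind of pigeonhole argument used for regularity lemmas. We remove everything below the gap and apply proposition 6 to what is left.

For a signed OOM of dimension $m$ with word function $g$, let $H_u$ be the matrix with entry $g(xuy)$ in row $y$ and column $x$, where $|x|,|y|<m$. Let $s_1\ge s_2\ge\ldots$ be the singular values of $H=H_\emptyset$, continued by zeros. Then $s_1\ge1$ and $s_{m+1}=0$. In a minimal realization, $H_u=\mathcal O\tau_u\mathcal C$ with $\mathcal O$ injective and $\mathcal C$ surjective. For the pseudoinverse $H^+$ we therefore have $\mathcal CH^+\mathcal O=I$. This gives the identity behind spectral learning [8],

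$$H_{uv}=H_vH^+H_u.\tag{6}$$

*Choice of the gap.* Put $\gamma_1=\delta$ and $\gamma_{k+1}=\exp(-\gamma_k^{-6})$. For $\delta\le1/7$ this sequence decreases, and $\gamma_{k+1}^{-7}\le\exp(\gamma_k^{-7})$. The hypothesis thus gives $\varepsilon(\mathcal A,\mathcal B)\le\gamma_{m+1}$.

Let $k\le m$ be the largest index with $s_k(\mathcal A)\ge\gamma_k$, and write $\gamma=\gamma_k$. Then $\gamma\le\delta$ and

$$\varepsilon(\mathcal A,\mathcal B)+s_{k+1}(\mathcal A)\le2\exp(-\gamma^{-6}).$$

*Removal of the part below the gap.* The left side is a continuous semialgebraic function on the compact semialgebraic set of pairs of signed OOMs bounded by $M$. It vanishes when both models generate the same i.i.d. process. The Łojasiewicz inequality provides a zero $(\mathcal A',\mathcal B')$ with

$$d(\mathcal A,\mathcal A'),\ d(\mathcal B,\mathcal B')\le\zeta:=C\exp(-c\gamma^{-6}).$$

By proposition 2, $\mathcal A'$ and $\mathcal B'$ are equivalent. From now on $g$ and $H_u$ refer to $\mathcal A'$. We have $s_{k+1}(\mathcal A')=0$, and $s_k(\mathcal A')\ge\gamma-C\zeta\ge\gamma/2$ if $\delta_0$ is small. So the spectral norm of $H^+$ is at most $2/\gamma$.

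*Positivity.* Put $G(u)=2\|H_u\|_2/\gamma$. Then $|g|\le G$, and $G$ is submultiplicative by (6). Choose

$$\eta=\frac{\delta}{4M},\qquad K=\frac{C_2}{\gamma},\qquad N=\lceil16K^3/\nu\rceil,$$

where $C_2$ is a large constant. Since $c\gamma\le\nu\le1$, we have $N\le C\gamma^{-4}$.

Let $\xi$ be twice the maximum of $|g(u)-P[u]|$ over $|u|\le N+2m$. For $|u|\le N$, (2) shows that every entry of $H_u$ has absolute value at most $g(u)+\xi$. For large $C_2$ it follows that $G(u)\le K(g(u)+\xi)$. Also $G(a)\le K$, because $\mathcal A'$ is bounded by $M$.

Telescoping gives $|g(u)-P[u]|\le(|u|+1)M^{|u|}\zeta$. For small $\delta_0$, therefore,

$$\xi\le\exp(\gamma^{-5})\,\zeta\le\exp(-\gamma^{-5}).$$

The right side of (4) is at least $\exp(-C\gamma^{-4}\log(1/\gamma))$, so (4) holds for small $\delta_0$.

By proposition 6, the $\eta$-reset of $\mathcal A'$ is an OOM. The $\eta$-reset of $\mathcal B'$ is equivalent to it, and hence is an OOM too. These models lie within $\zeta+2M\eta\le\delta$ of $\mathcal A$ and $\mathcal B$. □

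## 5 Why a tower is needed

The iterated exponential in proposition 5 cannot be avoided.

**Proposition 7** *Let $h\ge1$, $m=2h+2$ and $\Sigma=\{0,1,2\}$. There are $M$ and $c>0$, depending only on $h$, with the following property. For every sufficiently small $\delta>0$ there are minimal-dimension OOMs $\mathcal A,\mathcal B$ of dimension $m$, bounded by $M$, which have no $\delta$-repair although*

$$\varepsilon(\mathcal A,\mathcal B)\le\frac1{\exp_h(c/\delta)}.$$

Like the classical examples of processes without an HMM [5, 10], the construction uses rotations. The models consist of slowly rotating planes. Each plane would eventually produce negative values, but by that time it is covered by the next component, which has exponentially smaller weight and decays more slowly.

The two models differ only in their last component, which a repair must therefore remove. This uncovers the last plane. The two models represent that plane in opposite coordinates, chosen so that it too can only be repaired by removal. The effect propagates back to the first plane, which is too heavy to be removed.

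We first deal with a single plane. Inequalities between matrices are meant entrywise. Put

$$L=\begin{pmatrix}-2&1\\5&-1\end{pmatrix},\quad R=\begin{pmatrix}1&1\\3&4\end{pmatrix},\quad\text{so that}\quad LR=\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad L^{-1}=\frac13\begin{pmatrix}1&1\\5&2\end{pmatrix}.$$

**Proposition 8** *For every $C_0>0$ there is $\eta>0$ with the following property. Let $(\alpha,T,\beta)$ and $(\tilde\alpha,\tilde T,\tilde\beta)$ be triples of real $2\times2$ matrices which lie, respectively, within $\eta$ of*

$$\left(\operatorname{diag}(1,0),\begin{pmatrix}1&-1\\0&1\end{pmatrix},\operatorname{diag}(0,1)\right)\quad\text{and}\quad\left(\operatorname{diag}(0,1),\begin{pmatrix}1&0\\1&1\end{pmatrix},\operatorname{diag}(1,0)\right).$$

*Suppose that for all $n\ge0$,*

$$\Phi(n):=\beta T^n\alpha=\tilde\beta\tilde T^n\tilde\alpha\qquad\text{and}\qquad L\Phi(n)R\ge-C_02^{-n}.$$

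*Then $\Phi$ vanishes identically.*

*Proof.* In this proof $o(1)$ refers to $\eta\to0$. The eigenvalues of $T$ are $1+o(1)$. Assume that $\Phi\ne0$.

*Case 1: $\Phi$ has a realization of dimension 1.* Then $\Phi(n)=\lambda^npq^\top$ with non-zero vectors $p,q$ and $\lambda=1+o(1)$. Letting $n\to\infty$ gives $(Lp)(q^\top R)\ge0$. After changing the signs of both vectors if necessary, $Lp\ge0$. Hence $p_1>0$ and $2\le p_2/p_1\le5$.

If $\beta$ were singular, its range would be a line close to the second axis, and this line would contain $p$. So $\beta$ is regular. Since $\beta\alpha$ has rank one, $\alpha$ is singular. Its row space is spanned by $q$, so $q$ is close in direction to the first axis. The same argument for the second triple shows that $q$ is close in direction to the second axis. This is a contradiction.

*Case 2: both triples are minimal.* Let $\varrho$ be the isomorphism between them. We first bring it to diagonal form.

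The map $\varrho$ sends $\alpha e_1=e_1+o(1)$ to $\tilde\alpha e_1=o(1)$. Its inverse sends $\tilde\alpha e_2=e_2+o(1)$ to $\alpha e_2=o(1)$. Hence one singular value of $\varrho$ tends to zero and the other to infinity. The right singular vector for the small value is $\pm e_1+o(1)$, and the left singular vector for the large value is $\pm e_2+o(1)$. After orthogonal changes of coordinates of the form $I+o(1)$ in the two state spaces, we may therefore assume

$$\varrho=\operatorname{diag}(\kappa_1,1/\kappa_2),\qquad 0\ne\kappa_i=o(1).$$

Put $D=\operatorname{diag}(\kappa_1,\kappa_2)$ and

$$\hat\alpha=\operatorname{diag}(1,1/\kappa_2)\,\alpha,\qquad \hat\beta=\beta\operatorname{diag}(1/\kappa_1,1),\qquad \hat T=\operatorname{diag}(1,1/\kappa_2)\,T\operatorname{diag}(1,\kappa_2).$$

The rows of $\hat\alpha$ are the first row of $\alpha$ and the second row of $\tilde\alpha$. The columns of $\hat\beta$ are the first column of $\tilde\beta$ and the second column of $\beta$. So both matrices are $I+o(1)$. Moreover,

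$$\hat T_{12}=\kappa_2T_{12}=-\kappa_2(1+o(1)),\qquad \hat T_{21}=\kappa_1\tilde T_{21}=\kappa_1(1+o(1)).$$

With $L'=L\hat\beta$ and $R'=\hat\alpha R$, the hypothesis becomes

$$L'D\hat T^nR'\ge-C_02^{-n}.\tag{7}$$

Suppose that $\hat T$ has non-real eigenvalues $re^{\pm i\vartheta}$. Then $r=1+o(1)$ and $0\ne\vartheta=o(1)$. Some entry on the left of (7) equals $br^n\cos(n\vartheta+\vartheta_0)$ with $b>0$. This is below $-br^n/2$ infinitely often, which contradicts (7).

So the eigenvalues $\lambda\ge\lambda'$ are real, and

$$\hat T^n=\lambda'^nI+b_n(\hat T-\lambda'I),\qquad b_n=\sum_{i<n}\lambda^i\lambda'^{\,n-1-i}\ge n\lambda'^{\,n-1}.$$

Divide (7) by $b_n$ and let $n\to\infty$. We obtain $L'NR'\ge0$ for the singular matrix $N=D(\hat T-\lambda'I)$, whose off-diagonal entries are

$$N_{12}=-\kappa_1\kappa_2(1+o(1)),\qquad N_{21}=\kappa_1\kappa_2(1+o(1)).\tag{8}$$

Thus $N=pq^\top$ with non-zero vectors satisfying $L'p\ge0$ and $q^\top R'\ge0$. The first inequality gives $p_1>0$ and $2-o(1)\le p_2/p_1\le5+o(1)$. By (8), $q_2/q_1=-(1+o(1))p_2/p_1$, which lies in $[-6,-1]$. The first column of $R'$ is $(1,3)^\top+o(1)$, so the second inequality forces $q_2>0$. Hence $N_{12}>0$, and

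$$\kappa_1\kappa_2<0.$$

The bounds on $p_2/p_1$ and $q_2/q_1$ also show that all entries of $N$ are $O(|\kappa_1\kappa_2|)$. Therefore $\hat T-\lambda'I=D^{-1}N=O(\kappa)$, where $\kappa=\max|\kappa_i|$.

Now use (7) at the finite time $n=\lceil\kappa^{-1/2}\rceil$. There $\lambda'^{-n}\hat T^n=I+o(1)$ and $(2\lambda')^{-n}=o(\kappa)$. With $t_i=\kappa_i/\kappa$, the first column of (7) gives

$$-2t_1+3t_2\ge-o(1),\qquad 5t_1-3t_2\ge-o(1).$$

But $t_1$ and $t_2$ have opposite signs, and one of them has absolute value 1. So one of the two left sides is at most $-2$, a contradiction. □

*Proof of proposition 7.* Let $\omega>0$ be small, and put

$$\omega_1=\omega,\qquad\omega_{j+1}=\exp\Big(-\frac1{50\,\omega_j}\Big),\qquad\lambda_j=8^{\,j-h-3}\quad(0\le j\le h+2).$$

The $\omega_j$ decrease. All constants below are independent of $\omega$.

*Step 1: two sequences of matrices.* We define an $m\times2$ matrix $X$, a block diagonal $m\times m$ matrix $T$ and a $2\times m$ matrix $Y$ by listing their blocks $(X_j,T_j,Y_j)$. We do the same for $\tilde X,\tilde T,\tilde Y$.

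In both cases, block 0 is one-dimensional and equals $((1,1),\lambda_0,(1,1)^\top)$. For $1\le j\le h$, the blocks are

$$(X_j,T_j,Y_j)=\left(\operatorname{diag}(1,\omega_j)R,\ \ \lambda_j\begin{pmatrix}1&-1\\\omega_j^2&1\end{pmatrix},\ \ L\operatorname{diag}(\omega_j,1)\right),$$

$$(\tilde X_j,\tilde T_j,\tilde Y_j)=\left(\operatorname{diag}(\omega_j,1)R,\ \ \lambda_j\begin{pmatrix}1&-\omega_j^2\\1&1\end{pmatrix},\ \ L\operatorname{diag}(1,\omega_j)\right).$$

The last block is $((1,1),\lambda_{h+1},\omega_{h+1}(1,1)^\top)$ in the first case. In the second case it has $\lambda_{h+2}$ in place of $\lambda_{h+1}$.

Let $\mathbf 1$ be the $2\times2$ matrix of ones. Then

$$F(n):=YT^nX=\lambda_0^n\mathbf 1+\sum_{j=1}^h\omega_j\lambda_j^n\,L\begin{pmatrix}1&-\omega_j\\\omega_j&1\end{pmatrix}^{n}R+\omega_{h+1}\lambda_{h+1}^n\mathbf 1.\tag{9}$$

The sequence $\tilde F(n)=\tilde Y\tilde T^n\tilde X$ differs from this only in having $\lambda_{h+2}$ in the last term.

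*Step 2: these sequences are non-negative.* The Euclidean lengths of a row of $L$ and a column of $R$ have product below 22. So for $1\le j\le h$, the entries of term $j$ in (9) have absolute value at most $22\omega_j(2\lambda_j)^n$. If $n\le1/(50\omega_j)$, they are at least

$$\omega_j\lambda_j^n\big(1-22(e^{1/50}-1)\big)\ge\tfrac12\omega_j\lambda_j^n .$$

Given $n$, let $j\le h$ be the largest index with $n>1/(50\omega_j)$. If there is none, all terms are positive. Otherwise all terms after the $j$-th are positive. Since $\omega_{j+1}\ge e^{-n}$, the entries of term $j+1$ are at least $\frac12e^{-n}(8\lambda_j)^n\ge\frac12(2\lambda_j)^n$. The terms $1,\ldots,j$ contribute at most $22h\omega(2\lambda_j)^n$ in absolute value. Hence $F(n)\ge0$ for small $\omega$. The same argument gives $\tilde F(n)\ge0$.

*Step 3: the OOMs.* As $\omega\to0$, the matrix $\Gamma=\sum_nF(n)=Y(I-T)^{-1}X$ tends to $\mathbf 1/(1-\lambda_0)$. Let $\rho$ be its Perron eigenvalue. Let $p$ and $q$ be the positive column and row eigenvectors of sum 1; both tend to $(1/2,1/2)$. Let $x_1,x_2$ be the columns of $X$ and $y_1,y_2$ the rows of $Y$. Put

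$$\tau_0=T,\qquad\tau_k=x_ky_k/\rho\quad(k=1,2),\qquad w=(I-T)^{-1}Xp,\qquad\varphi=qY(I-T)^{-1}.$$

Then $\mu=T+XY/\rho$ satisfies $\mu w=w$ and $\varphi\mu=\varphi$. The number $\varphi w=\sum_n(n+1)qF(n)p$ tends to $(1-\lambda_0)^{-2}$. Put $w_0=w/(\varphi w)$.

Every value $\varphi\tau_uw$ is a power of $1/\rho$ times a product of numbers of the forms $\varphi T^nw$, $\varphi T^nx_k$, $y_iT^nx_k$ and $y_iT^nw$. Each of these is a non-negative combination of entries of the sequence $F$, and so it is non-negative.

The norm of $\varphi$ is bounded above and below. Hence a change of coordinates which is bounded and has bounded inverse turns $\varphi$ into $\sigma$. This gives an OOM $\mathcal A$ bounded by a constant $M$. Construct $\mathcal B$ in the same way. We continue to calculate in the original coordinates, where

$$\varphi\tau_i=q_iy_i,\qquad \tau_kw_0=\frac{p_k}{\varphi w}\,x_k,\qquad P[k0^ni]=\frac{q_ip_k}{\varphi w}F_{ik}(n)\qquad(i,k\in\{1,2\}).\tag{10}$$

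Every $X_j$ is surjective, every $Y_j$ is injective, and the $T_j$ have disjoint spectra. So $(X,T,Y)$ is a minimal realization of $F$. By (10), $\mathcal A$ has minimal dimension. The same holds for $\mathcal B$.

We have $F(n)-\tilde F(n)=O(\omega_{h+1}8^{-n})$, and the Perron data depend smoothly on $\Gamma$ near its limit. So $\rho,p,q,\varphi w$ and all the factors above differ by $O(\omega_{h+1})$ between the two models. It follows that $\varepsilon(\mathcal A,\mathcal B)\le C\omega_{h+1}$.

Put $r_j=1/(100\omega_j)$. For small $\omega$ we have $r_{j+1}=e^{2r_j}/100\ge e^{r_j}$. Thus

$$\varepsilon(\mathcal A,\mathcal B)\le Ce^{-2r_h}\le e^{-r_h}\le\frac1{\exp_h(1/(100\omega))}.\tag{11}$$

*Step 4: there is no repair.* Let $\delta=c_0\omega$ with a small constant $c_0$. Assume that $(\mathcal A',\mathcal B')$ is a $\delta$-repair. Following (10), put

$$T'=\tau_0',\qquad x_k'=\frac{\varphi w}{p_k}\,\tau_k'w_0',\qquad y_i'=\frac1{q_i}\,\varphi\tau_i'.$$

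Define $(\tilde X',\tilde T',\tilde Y')$ from $\mathcal B'$ likewise, using the same scalar factors $\varphi w/p_k$ and $1/q_i$. For small $\omega$ we have $\omega_{h+1}\le\delta$, so both triples lie within $O(\delta)$ of the original ones. Since $\mathcal A'$ and $\mathcal B'$ are equivalent OOMs,

$$F'(n):=Y'T'^nX'=\tilde Y'\tilde T'^n\tilde X'\ge0 .$$

The discs $|z-\lambda_j|\le\lambda_j/2$ are disjoint, and the resolvents of $T$ and $\tilde T$ are uniformly bounded on their boundaries. So the spectral projections $\Pi_j'$ of $T'$ for these discs are real and lie within $O(\delta)$ of the projections $\Pi_j$ of $T$. The change of coordinates $\sum_j\Pi_j'\Pi_j=I+O(\delta)$ makes $T'$ block diagonal. The new blocks $(X'_j,T'_j,Y'_j)$ lie within $O(\delta)$ of the old ones. We treat $\tilde T'$ in the same way.

Accordingly, $F'=\sum_jF_j'$, where $F'_j(n)=O((2\lambda_j)^n)$ is a combination of sequences $n^sz^n$ with $z$ in disc $j$. Such sequences are linearly independent, so both models give the same $F'_j$. In particular $F'_{h+1}=F'_{h+2}=0$, because each of these two discs contains eigenvalues of only one of the models. On the other hand,

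$$F_1'(0)=\omega LR+O(\delta)\ne0$$

if $c_0$ is small.

Let $j$ be the largest index for which $F_j'$ does not vanish identically. Then $1\le j\le h$. From $F'\ge0$ and $2\lambda_{j-1}=\lambda_j/4$ we get $\lambda_j^{-n}F_j'(n)\ge-C4^{-n}$. The triple

$$(X_j'R^{-1},\ T_j'/\lambda_j,\ L^{-1}Y_j')$$

and its counterpart from $\mathcal B'$ lie within $O(\omega)$ of the two triples in proposition 8. For small $\omega$, that proposition gives $F'_j=0$, a contradiction. Together with (11), this proves the claim, with $c=c_0/100$. □

## 6 From OOMs to HMMs

In this section an *HMM* is an OOM whose operators and starting vector have non-negative entries. These are the edge-emitting models. They include the state-emitting models of [10], but our repairs need not preserve the state-emitting form.

Pairs of HMMs of given sizes form a compact semialgebraic set. On this set $\varepsilon(\mathcal A,\mathcal B)$ vanishes exactly at the equivalent pairs. By the Łojasiewicz inequality, HMMs can therefore be repaired within their own class with some Hölder exponent, and the phenomenon of section 5 does not occur. If no state is rare, we get the exponent of proposition 2.

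**Proposition 9** *Let $\mathcal A,\mathcal B$ be HMMs with $m$ and $\tilde m$ states, and let all entries of $w_0,\tilde w_0$ be at least $\theta>0$. Then they have a $\delta$-repair consisting of HMMs, with*

$$\delta\le C\theta^{-1}\varepsilon(\mathcal A,\mathcal B)^{1/(m\tilde m)}.$$

*Proof.* HMMs are bounded by 1. Take the signed $\delta'$-repair of proposition 2. Its operators have entries at least $-\delta'$, and its starting vectors are unchanged. Pass to the $\eta$-resets with $\eta=\min\{1,|\Sigma|\delta'/\theta\}$. They are equivalent, have non-negative entries, and lie within $\delta'+C\eta$ of the original models. □

It remains to show that the quadratic denominator in the exponent is necessary.

**Proposition 10** *Let $m\ge2$ and $|\Sigma|=2$. For every $0<t\le1$ there are HMMs $\mathcal A,\mathcal B$ with $m$ states, uniform starting vectors and all operator entries at least $1/(4m)$, which have no signed $ct$-repair although*

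$$\varepsilon(\mathcal A,\mathcal B)\le C\,t^{\lfloor m^2/4\rfloor+m}.$$

*Consequently, for $m=\tilde m$, the exponent in propositions 2 and 9 cannot be replaced by any number above $1/(\lfloor m^2/4\rfloor+m)$.*

The idea is to build a chain of components which are held in place alternately by $\mathcal A$ and by $\mathcal B$. The last component is then almost invisible, and yet it cannot be removed.

*Proof.* Number the coordinates $0,\ldots,J$, where $J=m-1$. For $1\le j\le J$, draw an edge from $j-1$ to $j$ with weight $f_j$, and an edge from $j$ to $j^-=\max\{j-2,0\}$ with weight $r_j$. Let $E$ and $\tilde E$ be the matrices of this graph, with columns indexed by the origins of the edges, for the following weights $(f_j,r_j)$:

| | $j$ odd | $j$ even |
|---|---|---|
| $E$ | $(t,\ t)$ | $(t^{j+1},\ 1)$ |
| $\tilde E$ | $(t^{j+1},\ 1)$ | $(t,\ t)$ |

Then $\tilde E=\varrho E\varrho^{-1}$, where $\varrho$ is diagonal with entries $t^{(j+1)/2}$ for odd $j$ and $t^{-j/2}$ for even $j$.

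Let $D=\operatorname{diag}(1,\kappa,2\kappa,\ldots,J\kappa)$. Let $\tilde D$ be the same matrix with last entry $(J+t)\kappa$. Fix an invertible $S$ with $Se_0=(1/m,\ldots,1/m)^\top$ and $\sigma S=e_0^\top$. On $\Sigma=\{+,-\}$ define

$$\tau_\pm=\tfrac12S(D\pm\kappa E)S^{-1},\qquad\tilde\tau_\pm=\tfrac12S(\tilde D\pm\kappa\tilde E)S^{-1},\qquad w_0=\tilde w_0=Se_0.$$

These models satisfy (1). As $\kappa\to0$, all operator entries tend to $1/(2m)$, uniformly in $t$. Fix $0<\kappa<1/(2m)$ so small that they are at least $1/(4m)$.

*The discrepancy.* Word probabilities are sums over walks from 0 to 0, in which $D$ or $\tilde D$ supplies the loops. Since $\varrho$ is diagonal and fixes $e_0$, we may calculate both word functions with the same edge matrix. We use $E$ if $J$ is even and $\tilde E$ if $J$ is odd.

Only walks which use the loop at $J$ contribute to the difference. Such a walk uses every forward edge, and the two loop weights differ by $\kappa t$. Since all weights are at most 1, we get $\varepsilon(\mathcal A,\mathcal B)\le Ct\prod_jf_j$. The exponent of $t$ on the right is

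$$1+J+\sum_{j\le J,\ j\equiv J\ (2)}j=m+\lfloor m^2/4\rfloor .$$

*There is no repair.* Assume that $(\mathcal A',\mathcal B')$ is a signed $\delta$-repair with $\delta=ct$ and $c$ small. Undo $S$, and write the operators of $\mathcal A'$ as $\frac12(D'\pm\kappa E')$. Then $D'$ has simple real eigenvalues $d_j'$ within $O(\delta)$ of those of $D$. Its spectral projections have rank one and satisfy $\Pi_j=e_je_j^\top+O(\delta)$. The same holds for $\mathcal B'$.

Call $j$ *live* in $\mathcal A'$ if $e_0^\top A\,\Pi_jB\,w_0'\ne0$ for some polynomials $A,B$ in the non-commuting matrices $D',E'$. Define liveness in $\mathcal B'$ in the same way.

If $j$ is live in one model, then it is live in the other, and $d_j'=\tilde d_j'$. To see this, let $j$ be live in $\mathcal A'$. Choose a polynomial $\chi$ which is 1 at $d_j'$ and 0 at all other points of the spectra of $D'$ and $\tilde D'$. Then $\chi(D')=\Pi_j$. The matrix $\chi(\tilde D')$ equals $\tilde\Pi_j$ if $\tilde d'_j=d'_j$, and it is zero otherwise. Equivalent models give the same value to every polynomial in their operators, so the assertion follows.

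The index 0 is live by (1). Suppose that $j-1$ and $j^-$ are live. Work in the model in which $(f_j,r_j)=(t,t)$, say $\mathcal A'$. For small $c$, both $\Pi_jE'\Pi_{j-1}$ and $\Pi_{j^-}E'\Pi_j$ are non-zero. Choose $A,B$ with $e_0^\top A\,\Pi_{j^-}\ne0$ and $\Pi_{j-1}Bw_0'\ne0$. Since the projections have rank one,

$$e_0^\top A\,\Pi_{j^-}E'\,\Pi_j\,E'\,\Pi_{j-1}B\,w_0'\ne0 .$$

So $j$ is live. By induction $J$ is live, and $d_J'=\tilde d_J'$. But $\tilde d_J'-d_J'=\kappa t+O(\delta)$, which is not zero for small $c$. □

## 7 Discussion

We have seen that the equivalence theorem is stable for bounded OOMs, with no assumption of minimality, mixing or separation. The rate depends on what is demanded of the repaired models.

1. For signed OOMs, and for edge-emitting HMMs without rare states, the best Hölder exponent in dimension $m$ lies between $1/m^2$ and $1/(\lfloor m^2/4\rfloor+m)$.
2. For OOMs, no Hölder bound holds in dimension 4. For even $m\ge4$, the accuracy needed in the worst case is a tower of height between $m/2-1$ and $m$.

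Jaeger [10] observed that the inequalities which define HMMs make them less convenient than OOMs for linear algebra. For stability the comparison comes out the other way. The finitely many inequalities of an HMM guarantee a Hölder bound, while the infinitely many inequalities of an OOM can force a tower.

Some questions remain open. The exponent is determined here only up to a factor of 4, and the height of the tower only up to a factor of about 2. I have not estimated how the constants depend on the dimension. Finally, both lower bounds concern repairs in the given dimension and coordinates. They leave open how much can be gained by choosing the coordinates first.
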